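\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Worst-Case Optimal Sketched Krylov Solvers\\ for Positive Definite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
We determine how closely the conjugate gradient method (CG) can be matched by a solver that observes long vectors only through a sketch. We work in exact arithmetic and take the worst case over symmetric systems of any dimension with spectrum in $[1/\kappa,1]$. Let $Q_*$ be the best root mean square quasi-optimality constant in the energy norm, relative to $k$ steps of CG, that can be achieved with $k+d$ matrix-vector products and sampling size $\ell\ge 2k+8$. We prove that $1+Q_*$ is of the order of $1+\Gamma$, where $\Gamma=(2d+1)^{-1}\sqrt{k\kappa/(\ell-k)}$, and that $Q_*/\Gamma\to1$ as $k,\Gamma\to\infty$. The lower bound allows adaptive sketches, and it is attained by a safeguarded randomized projection method. Storing on the order of $1+k/(d+1)$ long vectors is necessary and sufficient to reach this order of accuracy. In particular, no such solver with bounded storage matches CG step for step.

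\section{Introduction}

Consider a linear system
\begin{equation}\label{system}
Ax=b,
\end{equation}
where $A\in\R^{n\times n}$ is symmetric positive definite (SPD), scaled so that its spectrum lies in $[1/\kappa,1]$. After $k$ products with $A$, CG returns the vector $\breve x_k$ of
\[
\K_k(A,b)=\mathrm{Span}\{b,Ab,\dots,A^{k-1}b\}
\]
that minimizes the energy norm $\|x-\breve x_k\|_A$ of the error. It does so with a fixed number of stored vectors and a fixed number of inner products per step.

Randomized Krylov solvers replace the inner products of long vectors by those of their sketches $\Omega v$, where $\Omega\in\R^{\ell\times n}$ and $\ell\ll n$. For GMRES, a sampling size $\ell$ proportional to $k$ loses only a constant factor in the residual norm \cite{rgs,NT}. The sketched Galerkin condition \cite{BN}, which defines the randomized full orthogonalization method (RFOM) \cite{GS,TGB}, is more delicate. Timsit, Grigori and Balabanov \cite{TGB} showed that a suitable $\epsilon$-embedding gives
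\begin{equation}\label{oldbound}
\|x-x_k\|_A\le\frac{1+\epsilon\sqrt\kappa}{1-\epsilon\sqrt\kappa}\,\|x-\breve x_k\|_A
\qquad\text{if }\epsilon\sqrt\kappa<1 .
\end{equation}
This calls for $\ell$ of order $k\kappa$. In their experiments a small multiple of $k$ was enough, apart from a short delay and occasional large spikes of the error. They also found that sketching destroys the three-term recurrence, and they derived an obstruction to short recurrences from the empirical hypothesis that the fill-in of the Hessenberg matrix is Gaussian noise. Their work leaves two questions. Can some sketched method, RFOM or another, match CG with a sampling size independent of $\kappa$? Can it do so with short recurrences?

Later work has studied or repaired particular methods. The classical relation between FOM and GMRES \cite{CG96} carries over to their sketched versions \cite{BGS}. The effect of a Gaussian sketch on Ritz values is described in \cite{ZT}. In \cite{GKSS} the spikes are removed by solving an unsketched least-squares problem, which uses exact inner products. Lower bounds are known for sketched least squares: \cite{PW,SPO} treat arbitrary estimators for certain classes of sketches, and \cite{EW} treats sketch-and-solve for arbitrary oblivious sketches. These bounds do not settle our questions, because the Gram matrix of a symmetric Krylov sequence is a Hankel matrix, and a solver may learn more about it by performing further products. Lower bounds in the matrix-vector model \cite{NY,SER,DEM} allow exact inner products, so they do not measure the loss due to sketching.

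We answer both questions for all solvers that observe long vectors only through $\ell$ linear functionals, possibly chosen adaptively (Definition~\ref{def:solver}). We allow a \emph{delay} $d\ge0$: the solver performs $k+d$ products and is compared with $k$ steps of CG. Let $Q_*$ be the best constant $Q$ for which such a solver can guarantee $\E\|x-\hat x\|_A^2\le Q^2\|x-\breve x_k\|_A^2$ on all systems \eqref{system}, of all dimensions, and put
\begin{equation}\label{Gamma}
\Gamma=\frac1{2d+1}\sqrt{\frac{k\kappa}{\ell-k}} .
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for $\ell\ge2k+8$,
\begin{equation}\label{mainintro}
c\,(1+\Gamma)\le 1+Q_*\le C\,(1+\Gamma),
\qquad
\frac{Q_*}{\Gamma}\to1\quad\text{as }\min(k,\Gamma)\to\infty,
\end{equation}
with absolute constants $c,C>0$. Without delay, the sampling size $k\kappa$ required by \eqref{oldbound} is therefore necessary for every sketched method. A delay $d$ divides this requirement by about $(2d+1)^2$. When $\ell$ is proportional to the number of products, as is customary, the worst-case delay needed for a bounded constant is of order $\min\{\sqrt\kappa,(k\kappa)^{1/3}\}$.

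The upper bound comes from a small modification of RFOM, which replaces the Galerkin estimate by the minimal residual estimate when the sketched residual of the former is too large. For any $\epsilon$-embedding of $\K_{k+1}$ with $\epsilon\le\frac12$, its simplest version satisfies
\begin{equation}\label{newbound}
\|x-x_k\|_A\le10\sqrt{1+\epsilon^2\kappa}\;\|x-\breve x_k\|_A ,
\end{equation}
with no condition on $\epsilon\sqrt\kappa$. The lower bound comes from a family of SPD systems that encodes a linear regression with $k$ unknowns, in such a way that additional products can only reduce the noise by a known factor. In the residual norm, the same construction shows that no sketched solver improves on sketched GMRES in the worst case, up to a factor that tends to $1$ when $d=o(\sqrt\kappa)$ and the target constant is fixed (Theorem~\ref{thm:lower}).

For the second question, we prove that a solver storing $r$ long vectors has no finite quasi-optimality constant if $(r+1)(d+2)<k$, whatever $\ell$ and $\kappa>1$. Conversely, $\lceil 2k/(d+1)\rceil+3$ vectors suffice for the bound $C(1+\Gamma)$. Thus the short recurrences that symmetry provides with exact inner products \cite{FM} have no quasi-optimal sketched counterpart without delay. No hypothesis on the Hessenberg matrix is needed.

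All results are in exact arithmetic. The lower bounds are worst-case statements, and they do not apply to methods that also compute exact inner products. Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} analyzes the safeguarded method, Section~\ref{sec:lower} proves the lower bounds and \eqref{mainintro}, and Section~\ref{sec:short} treats storage.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

As in \cite{TGB}, a breve marks quantities defined by exact inner products. We write $\|v\|_B^2=\langle Bv,v\rangle$, and $\Pi_j$ for the real polynomials of degree at most $j$. Throughout, $k\ge1$, $d\ge0$, $\ell\ge1$, $\kappa>1$, and
\[
a=1/\kappa,\qquad N=2d+1,\qquad m=k+d .
\]
A system \eqref{system}, of any dimension, is \emph{admissible} if $A$ is symmetric with spectrum in $[a,1]$. The letter $C$ denotes absolute constants. The norm of a standard Gaussian vector of $\R^j$ is denoted by $\chi_j$.

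\subsection{Standard Krylov methods}

Given $x_0$, let $r_0=b-Ax_0$ and $\K_k=\K_k(A,r_0)$. The residuals of the vectors $y\in x_0+\K_k$ are the vectors $f(A)r_0$ with $f\in\Pi_k$ and $f(0)=1$, and $\|x-y\|_A=\|b-Ay\|_{A^{-1}}$. We denote by $\breve r_k^M$ the residual of smallest Euclidean norm. For $\nu\ge0$ let
\[
J_\nu(y)=\|x-y\|_A^2+\nu\|b-Ay\|^2,\qquad \cL=(I+\nu A)\K_k .
\]
The minimizer $\breve x_k^\nu$ of $J_\nu$ over $x_0+\K_k$ is characterized by the condition $\breve r_k^\nu\perp\cL$ on its residual. Test spaces of this form are familiar from harmonic Ritz values \cite{PPV}. We reserve the symbol $\breve x_k$ for the CG estimate started from $x_0=0$.

We also use the normalized Chebyshev polynomial of the fourth kind $\psi_d\in\Pi_d$, a standard smoother \cite{Lottes}. It is defined by $\psi_d(\sin^2\varphi)=\sin(N\varphi)/(N\sin\varphi)$, so that
\begin{equation}\label{smoother}
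\psi_d(0)=1,\qquad |\psi_d(\lambda)|\le1,\qquad \lambda\,\psi_d(\lambda)^2\le N^{-2}\qquad(0\le\lambda\le1).
\end{equation}
Hence, if $y$ has residual $\psi_d(A)(b-A\breve x_k)$, then
\begin{equation}\label{competitor}
J_\nu(y)\le(1+\nu/N^2)\,\|x-\breve x_k\|_A^2 .
\end{equation}

\subsection{Random sketching}

A matrix $\Omega$ is an $\epsilon$-embedding of a subspace if $|\langle\Omega u,\Omega v\rangle-\langle u,v\rangle|\le\epsilon\|u\|\|v\|$ for all $u,v$ in that subspace. We write $u\perp^\Omega v$ when $\Omega u\perp\Omega v$, and $\mathcal P^\Omega_{\cL}$ for the corresponding projector onto $\cL$.

Let $G\in\R^{\ell\times k}$, $z\in\R^\ell$ and $g\in\R^k$ be independent and standard Gaussian, with $\ell\ge k$. Then
\begin{equation}\label{student}
G^+z\sim g/\chi_{\ell-k+1},\qquad \|z-GG^+z\|\sim\chi_{\ell-k},
\end{equation}
where $\chi_{\ell-k+1}$ is independent of $g$. These laws are classical. For the first, note that $G^+z$ is rotation invariant, that it has law $\mathcal N(0,(G^tG)^{-1})$ given $G$, and that $1/[(G^tG)^{-1}]_{11}\sim\chi^2_{\ell-k+1}$. See \cite{EW,ZT} for their use in sketching. We put
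\[
F=\|G^+z\|^2\sim\chi_k^2/\chi^2_{\ell-k+1},
\]
so that $\E F=k/(\ell-k-1)$ when $\ell\ge k+2$. When $\ell<k$ we set $F=\infty$.

The following model formalizes and enlarges the class of algorithms discussed in \cite[Section 4.1]{TGB}.

\begin{definition}\label{def:solver}
A \emph{sketched solver} with sampling size $\ell$, $m$ products and $r$ registers holds $r$ vectors of $\R^n$, initially zero. It performs finitely many operations of the following kinds:
\begin{enumerate}
\item choose a new row $\omega_i\in\R^n$ of $\Omega$ (at most $\ell$ times);
\item read the number $\langle\omega_i,v\rangle$, for a chosen row $\omega_i$ and a register $v$;
\item overwrite a register with a linear combination of the registers, of $b$ and of the chosen rows;
\item overwrite a register with $Av$, for a register $v$ (at most $m$ times).
\end{enumerate}
Each operation is a measurable function of $n$, of a random seed and of the numbers already read. The output $\hat x$ is the content of a register. The number of registers is unlimited unless it is specified.
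\end{definition}

Computations on the numbers read are free, and the solver may be designed for given $k$, $d$ and $\kappa$. The model contains RFOM, sketched GMRES with any basis built from sketches, and the sketched CG recurrence of \cite[Section 4.2]{TGB}. Redrawn sketches are allowed, with $\ell$ counting all rows drawn.

\begin{definition}
The constant $Q_*=Q_*(k,d,\ell,\kappa)$ is the infimum of the numbers $Q\ge0$ for which some sketched solver with sampling size $\ell$ and $k+d$ products satisfies
\begin{equation}\label{guarantee}
\E\|x-\hat x\|_A^2\le Q^2\,\|x-\breve x_k\|_A^2\quad\text{for every admissible system.}
\end{equation}
\end{definition}

\section{Safeguarded Randomized Projection Methods}\label{sec:upper}

In this section the system is admissible and $\Omega$ is injective on $\K_{k+1}$. Let $x_k^M\in x_0+\K_k$ minimize the norm of the sketched residual $\Omega r_k^M$. Let $x_k^\nu\in x_0+\K_k$, when it exists, have residual $r_k^\nu\perp^\Omega\cL$. For $\nu=0$ this is the RFOM estimate. Given a threshold $\tau>0$, the \emph{safeguarded estimate} is
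\[
x_k=\begin{cases}x_k^\nu&\text{if $x_k^\nu$ exists and }\|\Omega r_k^\nu\|\le\tau\|\Omega r_k^M\|,\\ x_k^M&\text{otherwise.}\end{cases}
\]
Algorithm~\ref{algo} computes it with the same operations on long vectors as RFOM.

\begin{algorithm}[ht]
\caption{Safeguarded RFOM}\label{algo}
\KwIn{$A$, $b$, $x_0$, $\Omega$, $k$, and parameters $\nu\ge0$, $\tau>0$}
\KwOut{the safeguarded estimate $x_k$}
Run $k$ steps of randomized Arnoldi \cite{rgs} from $r_0$, giving $AV_k=V_{k+1}H$ with $\Omega V_{k+1}$ orthonormal\\
$e\gets\|\Omega r_0\|e_1$, \quad $y^M\gets\argmin_y\|e-Hy\|$\\
Solve $(I_{k+1,k}+\nu H)^t(e-Hy^\nu)=0$\\
\eIf{$y^\nu$ exists and $\|e-Hy^\nu\|\le\tau\|e-Hy^M\|$}{return $x_0+V_ky^\nu$}{return $x_0+V_ky^M$}
\end{algorithm}

If $\dim\K_{k+1}\le k$, then $x\in x_0+\K_k$ and $r_k^M=0$, so $x_k=x$ and the error bounds of this section are trivial. We assume from now on that $\dim\K_{k+1}=k+1$.

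\subsection{Quasi-optimality conditions}

Define a linear functional on $\K_{k+1}$ by $\ev(f(A)r_0)=f(0)$, $f\in\Pi_k$. The residuals are the vectors on which $\ev$ equals $1$, so its norm is $1/\rho$, where $\rho=\|\breve r_k^M\|$. Write $\breve r=\breve r_k^\nu$, and put
\[
\xi=-\mathcal P_\cL^\Omega\breve r,\quad w=\breve r+\xi,\qquad
\zeta=\frac{\rho\,|\ev(\xi)|}{\|\breve r\|},\quad
D=\frac{\|\Omega r_k^M\|/\rho}{\|\Omega w\|/\|\breve r\|},\quad
S=\frac{\|r_k^M\|}{\rho}.
\]

\begin{lemma}\label{lem:guard}
The safeguarded estimate satisfies
\[
\|x-x_k\|_A\le\max\Big\{(1+\tau D\zeta)\,\|w\|_{A^{-1}},\;\; S\Big(\zeta+\frac1{\tau D}\Big)\sqrt\kappa\,\|\breve r\|\Big\}.
\]
\end{lemma}

\begin{proof}
The vectors of $\K_{k+1}$ that are sketched orthogonal to $\cL$ are the multiples of $w$. Thus $x_k^\nu$ exists exactly when $\ev(w)\ne0$, and then $r_k^\nu=w/\ev(w)$. It is accepted exactly when
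\begin{equation}\label{accept}
|\ev(w)|\ge\frac{\|\Omega w\|}{\tau\|\Omega r_k^M\|}=\frac{\|\breve r\|}{\tau D\rho}.
\end{equation}
Since $\ev(\breve r)=1$, we also have
\begin{equation}\label{triangle}
1\le|\ev(w)|+\zeta\|\breve r\|/\rho .
\end{equation}
If \eqref{accept} holds, dividing \eqref{triangle} by $|\ev(w)|$ gives $1/|\ev(w)|\le1+\tau D\zeta$, which yields the first term. Otherwise \eqref{triangle} gives $\rho\le(\zeta+1/(\tau D))\|\breve r\|$, and $\|x-x_k^M\|_A\le\sqrt\kappa\,S\rho$ yields the second.
\end{proof}

A small value of $\ev(w)$ produces a spike of the unguarded estimate. By \eqref{triangle}, this forces the minimal residual to be small, which is why the safeguard works.

\begin{proposition}\label{prop:embedding}
Let $\Omega$ be an $\epsilon$-embedding of $\K_{k+1}$ with $0<\epsilon\le\frac12$, and let $\tau=1/\epsilon$. For every $\nu\ge0$,
\[
\|x-x_k\|_A\le10\,\big(\|x-\breve x_k^\nu\|_A^2+\epsilon^2\kappa\|\breve r_k^\nu\|^2\big)^{1/2}.
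\]
If $x_0=0$, the choice $\nu=0$ gives \eqref{newbound}, and the choice $\nu=\epsilon^2\kappa$ gives
\[
\|x-x_k\|_A\le10\min_{0\le j\le k}\Big(1+\frac{\epsilon^2\kappa}{(2j+1)^2}\Big)^{1/2}\|x-\breve x_{k-j}\|_A .
\]
\end{proposition}

\begin{proof}
As $\breve r\perp\xi$ and $w\perp^\Omega\xi$,
\[
(1-\epsilon)\|\xi\|^2\le\|\Omega\xi\|^2=-\langle\Omega\breve r,\Omega\xi\rangle\le\epsilon\|\breve r\|\|\xi\| .
\]
Hence $\zeta\le\|\xi\|/\|\breve r\|\le2\epsilon$. We have $\|w\|\ge\|\breve r\|$ and $\|\Omega w\|\le\|\Omega\breve r\|$, and likewise for $r_k^M$ and $\breve r_k^M$. So the numerator and denominator of $D$ both lie in $[\sqrt{1-\epsilon},\sqrt{1+\epsilon}]$, and $D$, $1/D$ and $S$ are at most $\sqrt3$. The two terms of Lemma~\ref{lem:guard} are then at most
\[
(1+2\sqrt3)\big(\|\breve r\|_{A^{-1}}+2\epsilon\sqrt\kappa\|\breve r\|\big)
\quad\text{and}\quad
(3+2\sqrt3)\,\epsilon\sqrt\kappa\|\breve r\| .
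\]
The first claim follows from the Cauchy--Schwarz inequality and $(1+2\sqrt3)\sqrt5<10$. For $\nu=0$, use $\|\breve r\|\le\|\breve r\|_{A^{-1}}$. For $\nu=\epsilon^2\kappa$, the bound is $10(\min J_\nu)^{1/2}$, and we apply \eqref{competitor} with $(k-j,j)$ in place of $(k,d)$.
\end{proof}

With $\nu=0$ the method needs no information on the spectrum.

\subsection{Gaussian sketching}

For a Gaussian sketch, the factor $10$ can be replaced by one that tends to $1$.

\begin{theorem}\label{thm:gauss}
Let $\Omega$ have independent standard Gaussian entries and $\ell\ge2k+8$ rows, and let $x_0$ be fixed. Put $\epsilon^2=k/(\ell-k-1)$, $\nu=\epsilon^2\kappa$ and $\tau=k^{1/4}/\epsilon$. Then
\[
\big(\E\|x-x_k\|_A^2\big)^{1/2}\le(1+Ck^{-1/4})\min_{y\in x_0+\K_k}J_\nu(y)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $q=\ell-k\ge9$, and let $J=\|\breve r\|_{A^{-1}}^2+\epsilon^2\kappa\|\breve r\|^2$ be the minimum of $J_\nu$. Note that $\epsilon\le1$. Take an orthonormal basis $V$ of $\cL$. Since $\breve r\perp\cL$, the arrays $G=\Omega V$ and $z=\Omega\breve r/\|\breve r\|$ are independent and standard Gaussian, and $\xi=-\|\breve r\|VG^+z$. Therefore $\E\xi=0$ and $\E\|\xi\|^2=\epsilon^2\|\breve r\|^2$, which gives
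\[
\E\|w\|_{A^{-1}}^2\le J .
\]
By \eqref{student}, $\|\Omega w\|/\|\breve r\|\sim\chi_q$. Since $\rho\,\ev$ has norm one, $\zeta$ is distributed as $|g_1|/\chi_{q+1}$ times a constant in $[0,1]$. The same argument with $A\K_k$ in place of $\cL$ gives
\begin{equation}\label{sgmres}
\|\Omega r_k^M\|/\rho\sim\chi_q,\qquad S^2\sim1+F .
\end{equation}
Write $|X|_p=(\E|X|^p)^{1/p}$. We have $|\chi_j|_8\le C\sqrt j$ for $j\ge1$, and $|1/\chi_j|_8\le C/\sqrt j$ for $j\ge9$. H\"older's inequality, which needs no independence, gives
\[
|D|_4+|1/D|_4+|S|_8\le C,\qquad|\zeta|_8\le Cq^{-1/2},\qquad\big|\,\|w\|_{A^{-1}}\big|_8\le C\sqrt J .
\]
We bound the maximum in Lemma~\ref{lem:guard} by a sum, apply H\"older's inequality again, and use $\sqrt\kappa\|\breve r\|\le\sqrt J/\epsilon$:
\[
\big(\E\|x-x_k\|_A^2\big)^{1/2}\le\sqrt J\Big(1+\frac{C\tau}{\sqrt q}+\frac C{\epsilon\sqrt q}+\frac C{\epsilon\tau}\Big).
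\]
As $\epsilon\sqrt q\ge\sqrt k$, each of the three fractions is at most $Ck^{-1/4}$.
\end{proof}

The $d$ additional products can now be spent on smoothing, which does not enlarge the subspace to be embedded.

\begin{corollary}\label{cor:upper}
If $\ell\ge2k+8$, then $Q_*\le(1+Ck^{-1/4})\sqrt{1+\Gamma^2}$.
\end{corollary}

\begin{proof}
With $d$ products, compute the vector $x_0$ whose residual is $r_0=\psi_d(A)b$, together with $r_0$. Then run the method of Theorem~\ref{thm:gauss}, which takes $k$ products. The vector $y$ in \eqref{competitor} belongs to $x_0+\K_k(A,r_0)$, because polynomials in $A$ commute. Finally, $\nu/N^2\le(1+1/k)\Gamma^2$.
\end{proof}

\section{Lower Bounds for Sketched Solvers}\label{sec:lower}

We first show that a small system can be hidden in a large one so that any solver sees, in effect, a Gaussian sketch of the small system. We then construct small systems on which solving amounts to a linear regression.

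\subsection{Reduction to a Gaussian sketch}

Fix a sketched solver with sampling size $\ell$ and $m$ products. Fix distinct numbers $\gamma_0,\dots,\gamma_m\in[a,1]$, with Lagrange basis $M_0,\dots,M_m\in\Pi_m$. Given a diagonal matrix $\Lambda\in\R^{p\times p}$ with diagonal entries in $[a,1]$, a vector $\beta\in\R^p$ and an integer $n'\ge\ell$, define
\begin{equation}\label{hidden}
\Delta=\diag(\Lambda,\gamma_0I_{n'},\dots,\gamma_mI_{n'}),\qquad A=U\Delta U^t,\qquad b=U\begin{pmatrix}\beta\\0\end{pmatrix},
\end{equation}
where $U$ is a Haar distributed orthogonal matrix, independent of the seed. This system is admissible.

After $j$ products, each register has the form $u(A)b+\sum_iu_i(A)\omega_i$ with $u,u_i\in\Pi_j$. These polynomials are defined by carrying out the solver's operations symbolically, and we call $u$ the \emph{principal polynomial} of the register. If $u$ is that of the output, we put $\hat f(\lambda)=1-\lambda u(\lambda)$, so that $\hat f\in\Pi_{m+1}$ and $\hat f(0)=1$.

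\begin{lemma}\label{lem:hide}
On an enlarged probability space there are standard Gaussian matrices $G\in\R^{\ell\times p}$ and $G_0,\dots,G_m\in\R^{\ell\times n'}$, independent of each other and of the seed, with the following properties. Put
\[
Y(f)=Gf(\Lambda)\beta,\qquad W_i=G_iG_i^t+GM_i(\Lambda)G^t .
\]
\begin{enumerate}
\item For $j\le m$, all operations preceding the $(j+1)$-th product (all operations, if there is no such product) are determined by the seed, by $W_0,\dots,W_m$ and by the restriction of $Y$ to $\Pi_j$. The rule that determines them does not depend on $(\Lambda,\beta)$.
\item The total variation distance between the laws of $(G,(W_i)_i)$ and $(G,(G_iG_i^t)_i)$ tends to $0$ as $n'\to\infty$, uniformly in $\Lambda$.
\item For $\alpha\in\{0,1\}$,
\[
\|\hat f(\Lambda)\beta\|^2_{\Lambda^{-\alpha}}\le(1+\vartheta^2)\,\|b-A\hat x\|^2_{A^{-\alpha}},
\qquad\vartheta=\frac{K\|G\|}{\min_i\sigma_{\min}(G_i^t)},
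\]
where $K$ depends only on $\kappa$ and the $\gamma_i$. The variable $\vartheta$ is almost surely finite, and tends to $0$ in probability as $n'\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By orthonormalizing the rows as they are chosen, and adding unused rows at the end, we may assume that $\Omega$ has exactly $\ell$ orthonormal rows. We use the standard rotation argument for adaptive queries (see, e.g., \cite{SER,DEM}). Given the seed, $\omega_{i+1}$ is a function of $U^t\omega_1,\dots,U^t\omega_i$, since these vectors determine all numbers read so far. Conditionally on them, $U^t$ is a uniformly distributed isometry from the orthogonal complement of $\omega_1,\dots,\omega_i$ onto that of their images. So $U^t\omega_{i+1}$ is uniform on the unit sphere of the latter space. By induction, $\Omega U$ is uniform among matrices with orthonormal rows and is independent of the seed. We can therefore write
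\[
\Omega U=W^{-1/2}\widehat G,\qquad \widehat G=[G,G_0,\dots,G_m],\qquad W=\widehat G\widehat G^t,
\]
with $\widehat G$ standard Gaussian.

For $f\in\Pi_m$, interpolation at the $\gamma_i$ gives $\widehat Gf(\Delta)\widehat G^t=\sum_if(\gamma_i)W_i$. In particular $W=\sum_iW_i$, and
\[
\Omega f(A)b=W^{-1/2}Y(f),\qquad \Omega f(A)\Omega^t=W^{-1/2}\Big(\sum_if(\gamma_i)W_i\Big)W^{-1/2}.
\]
Every number read after at most $j$ products is a known linear combination of entries of such arrays with $f\in\Pi_j$. This proves the first claim.

Given $G$, each $W_i$ is a Wishart matrix translated by a symmetric matrix $E$ with $\|E\|\le\|G\|^2\max_{[a,1]}|M_i|$. The Wishart density at $X\succ0$ is proportional to $(\det X)^{(n'-\ell-1)/2}e^{-\tr X/2}$. When $X-E\succ0$, the logarithm of the ratio of the translated density to the original one is
\[
\tfrac12(n'-\ell-1)\log\det(I-X^{-1}E)+\tfrac12\tr E .
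\]
For $X=G_iG_i^t$ we have $X/n'\to I$ in probability, so this expression tends to $0$ in probability, uniformly for bounded $E$. This proves the second claim.

For the third, write $U^t(b-A\hat x)=(\hat f(\Lambda)\beta-v',\,-v'')$, where $(v',v'')=\Delta\sum_iu_i(\Delta)U^t\omega_i$ and $v'\in\R^p$. Expanding the $u_i\in\Pi_m$ in the Lagrange basis gives
\[
(v',v'')=\sum_{j=0}^m\Delta M_j(\Delta)\widehat G^ty_j
\]
for some $y_j\in\R^\ell$. The blocks of $v''$ are the vectors $\gamma_jG_j^ty_j$, whereas $v'=\sum_j\Lambda M_j(\Lambda)G^ty_j$. For a suitable $K$ we thus have $\|v'\|\le\vartheta\|v''\|$ in the norms weighted by $\Delta^{-\alpha}$. In the same norms $\|\hat f(\Lambda)\beta\|\le\|\hat f(\Lambda)\beta-v'\|+\vartheta\|v''\|$, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

We also need the usual Bayesian lower bound for regression, in the following form.

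\begin{lemma}\label{lem:regression}
Let $\sigma,R,\delta>0$, and let $X\in\R^{\ell\times k}$ and $z\in\R^\ell$ be independent and standard Gaussian. There is a closed ball $\Theta\subset\R^k$ such that, for every randomized estimator $\hat\theta$ based on $(X,X\theta+\sigma z)$, some $\theta\in\Theta$ satisfies
\[
\Prob(\|\hat\theta-\theta\|\le R)\le\Prob(\sigma^2F\le R^2)+\delta .
\]
\end{lemma}

\begin{proof}
Draw $\theta$ from $\mathcal N(0,T^2I)$. Its posterior law is Gaussian with covariance $\Sigma_T=(\sigma^{-2}X^tX+T^{-2}I)^{-1}$. Among balls of a given radius, a Gaussian measure gives the largest mass to the one centered at its mean \cite{Anderson}. The average success probability is thus at most $\Prob(g^t\Sigma_Tg\le R^2)$, with $g$ an independent standard Gaussian vector. As $T\to\infty$, the variable $g^t\Sigma_Tg$ increases to a variable distributed as $\sigma^2F$, also when $\ell<k$. Take $T$ large, and then $\Theta$ of prior mass close enough to $1$.
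\end{proof}

\subsection{Hard systems}

Our systems have $k$ eigenvalues very close to $a$, whose exact positions are unknown, and a background described by a measure $\mu$. The background has two roles. By \eqref{noise} below, it creates noise that $d$ further products cannot remove. By \eqref{rigid}, it penalizes any attempt to damp the $k$ eigenvalues without locating them. The index $\alpha=1$ corresponds to the energy norm and $\alpha=0$ to the residual norm.

\begin{lemma}\label{lem:measure}
Let $\alpha\in\{0,1\}$ and $Q\ge1$, and assume $h=3N^2Q/\kappa<3/4$. There is a probability measure $\mu$ on $[a,1]$, with finite support containing at least $d+2$ points, such that
\begin{align}
\int t^2\lambda^\alpha\,d\mu&\ge(1-h)N^{-2\alpha}\,t(a)^2&&(t\in\Pi_d),\label{noise}\\
\int t^2\,d\mu&\ge\frac{Q^2}h\,(t(0)-t(a))^2+(1-\alpha)(1-h)\,t(a)^2&&(t\in\Pi_{d+1}).\label{rigid}
\end{align}
\end{lemma}

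\begin{proof}
The assumptions imply $\kappa>4N^2\ge4(d+1)^2$. We take $\mu=(1-h)\mu_0+h\mu_1$ for two probability measures $\mu_0$ and $\mu_1$.

If $\alpha=0$, let $\mu_0$ be the unit mass at $a$. This gives \eqref{noise} and the last term of \eqref{rigid}. If $\alpha=1$, let $\varphi_j=(2j+1)\pi/(2N)$ for $0\le j<N$, and let $\mu_0$ be the sum of the masses $(N\sin\varphi_j)^{-2}$ placed at the points $\sin^2\varphi_j\ge N^{-2}\ge a$. The identity $\sum_j\sin^{-2}(\varphi+j\pi/N)=N^2\sin^{-2}(N\varphi)$ shows that the total mass is $1$. For $t\in\Pi_d$, write $t(\sin^2\varphi)=\sum_{|i|\le d}c_ie^{2\mathrm{i}i\varphi}$. The Cauchy--Schwarz inequality and the discrete Parseval identity give
\[
t(a)^2\le N\sum_i|c_i|^2=\sum_jt(\sin^2\varphi_j)^2=N^2\int t^2\lambda\,d\mu_0 ,
\]
which proves \eqref{noise}.

To define $\mu_1$, let $a=y_0<\dots<y_{d+1}=1$ be the extremal points of the Chebyshev polynomial $T_{d+1}\big(\frac{1+a-2\lambda}{1-a}\big)$, and let $E_0,\dots,E_{d+1}$ be their Lagrange basis. For $t\in\Pi_{d+1}$,
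\[
t(0)-t(a)=\sum_jb_j\,t(y_j),\qquad b_0=E_0(0)-1>0,\quad b_j=E_j(0)\ne0\ \ (j\ge1).
\]
The sign of $E_j(0)$ is $(-1)^j$, which is also the value of the Chebyshev polynomial at $y_j$. Hence
\[
B:=\sum_j|b_j|=T_{d+1}\Big(\frac{\kappa+1}{\kappa-1}\Big)-1=\cosh u-1,\qquad u=2(d+1)\artanh\kappa^{-1/2}.
\]
Here $u\le2.2(d+1)/\sqrt\kappa\le1.1$, so $B\le0.6u^2\le3(d+1)^2/\kappa\le h/Q$. Let $\mu_1$ have mass $|b_j|/B$ at $y_j$. Then $(t(0)-t(a))^2\le B^2\int t^2d\mu_1$ by the Cauchy--Schwarz inequality, which gives the first term of \eqref{rigid}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $Q\ge1$, and assume $h=3(2d+1)^2Q/\kappa<3/4$. Every sketched solver with sampling size $\ell$ and $k+d$ products satisfies
\begin{align}
\inf\Prob\big(\|x-\hat x\|_A\le Q\|x-\breve x_k\|_A\big)&\le\Prob\Big(\frac{\kappa F}{(2d+1)^2}\le\frac{Q^2}{(1-h)^2}\Big),\label{lowerA}\\
\inf\Prob\big(\|b-A\hat x\|\le Q\|\breve r_k^M\|\big)&\le\Prob\Big(1+F\le\frac{Q^2}{(1-h)^2}\Big),\label{lowerR}
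\end{align}
where the infima are over admissible systems and $\breve r_k^M$ is the minimal residual for $x_0=0$. Both right-hand sides vanish if $\ell<k$.
\end{theorem}

\begin{proof}
Take $\alpha=1$ for \eqref{lowerA} and $\alpha=0$ for \eqref{lowerR}, and let $\mu$ be given by Lemma~\ref{lem:measure}.

\emph{Step 1: a limiting loss.} For $\theta,c\in\R^k$ and $t\in\Pi_{d+1}$, put
\[
\Phi_\theta(c,t)=\kappa^\alpha\|t(a)\theta-c\|^2+\int t^2d\mu,
\qquad
R^2=\kappa^{-\alpha}\Big(\frac{Q^2}{1-h}-(1-\alpha)(1-h)\Big)>0 .
\]
The quadratic form $\Phi_\theta$ is positive definite, because $\mu$ has at least $d+2$ atoms. We claim that
\begin{equation}\label{implication}
t(0)\ne0\ \text{ and }\ \Phi_\theta(c,t)\le Q^2t(0)^2
\quad\Longrightarrow\quad
t(a)\neq0\ \text{ and }\ \|\theta-c/t(a)\|\le R .
\end{equation}
By homogeneity we may assume $t(0)=1$. Put $u=t(a)$. Then \eqref{rigid} gives $(1-u)^2\le h$, hence $u>0$, and also
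\[
u^2\big(\kappa^\alpha\|\theta-c/u\|^2+(1-\alpha)(1-h)\big)\le Q^2\Big(1-\frac{(1-u)^2}h\Big)\le\frac{Q^2u^2}{1-h}.
\]
The last step uses $u^2/(1-h)+(1-u)^2/h\ge1$. This proves \eqref{implication}.

\emph{Step 2: a limiting observation.} Let $g\in\R^k$ be standard Gaussian. Let $Z$ be an independent centered Gaussian linear functional on $\Pi_d$ with $\E Z(t)^2=\int t^2\lambda^\alpha d\mu$. Suppose that we observe $\ell$ independent copies of
\begin{equation}\label{limitdata}
\Big(g,\ \ t\mapsto t(a)\langle g,\theta\rangle+Z(t)\ \ (t\in\Pi_d)\Big).
\end{equation}
This is a nondegenerate Gaussian vector. Let $t_*$ minimize $\E Z(t)^2$ subject to $t(a)=1$, and call the minimum $\sigma^2$. By \eqref{noise}, $\sigma^2\ge(1-h)N^{-2\alpha}$. The observations with $t(a)=0$ do not involve $\theta$. By minimality they are uncorrelated with $Z(t_*)$, so they are independent of $(g,Z(t_*))$. An estimator based on \eqref{limitdata} is therefore a randomized estimator in the setting of Lemma~\ref{lem:regression}. Moreover,
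\[
P:=\Prob(\sigma^2F\le R^2)\le\Prob\Big((\kappa/N^2)^\alpha F+1-\alpha\le\frac{Q^2}{(1-h)^2}\Big),
\]
and the last expression is the right-hand side in the theorem. Fix $Q_0\in(0,Q)$ and a small $\delta>0$, and let $\Theta$ be the ball given by Lemma~\ref{lem:regression}.

\emph{Step 3: systems that realize these limits.} For small $\eta>0$, the points $a_i=a+i\eta$, $1\le i\le k$, lie in $(a,1)$ and outside the support of $\mu$. Let $L_1,\dots,L_k\in\Pi_{k-1}$ be their Lagrange basis, and let $\varpi(\lambda)=\prod_i(1-\lambda/a_i)$. The roots of $\varpi$ are simple. So for small $s>0$ and all $\theta\in\Theta$ there are $\lambda_i\in(a,1)$ with
\[
\varpi(\lambda_i)=s\theta_i,
\]
and $\lambda_i\to a_i$ as $s\to0$, uniformly on $\Theta$. Denoting the atoms of $\mu$ by $z_j$, define
\[
\Lambda=\diag\big(\lambda_1,\dots,\lambda_k,(z_j)_j\big),\qquad
\beta=\Big(1,\dots,1,\ \Big(\frac{s\,(z_j^\alpha\mu(\{z_j\}))^{1/2}}{\varpi(z_j)}\Big)_j\Big).
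\]
Every $f\in\Pi_{m+1}$ has a unique representation $f=\varpi t-s\sum_ic_iL_i$ with $t\in\Pi_{d+1}$ and $c\in\R^k$. It does not involve $\theta$, and
\begin{equation}\label{exactloss}
\frac{\|f(\Lambda)\beta\|^2_{\Lambda^{-\alpha}}}{s^2}
=\sum_i\lambda_i^{-\alpha}\Big(\theta_it(\lambda_i)-\sum_jc_jL_j(\lambda_i)\Big)^2
+\int\Big(t-\frac{s\sum_jc_jL_j}{\varpi}\Big)^2d\mu .
\end{equation}
We choose first $\eta$ and then $s$ so small that the following hold for all $\theta\in\Theta$.
\begin{itemize}
\item[(a)] For all $f\in\Pi_{m+1}$,
\[
\Phi_\theta(c,t)\le(1+\delta)s^{-2}\|f(\Lambda)\beta\|^2_{\Lambda^{-\alpha}},\qquad|f(0)-t(0)|\le\delta\,\Phi_\theta(c,t)^{1/2}.
\]
\item[(b)] Some $f\in\Pi_k$ with $f(0)=1$ has $\|f(\Lambda)\beta\|^2_{\Lambda^{-\alpha}}\le(1+\delta)s^2$.
\item[(c)] The joint law of $Y(L_1),\dots,Y(L_k)$ and of $t\mapsto s^{-1}Y(\varpi t)$, $t\in\Pi_d$, is within total variation distance $\delta$ of the law of $\ell$ independent copies of \eqref{limitdata}.
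\end{itemize}
To see that this is possible, let $s\to0$ and then $\eta\to0$. All the following limits are uniform on $\Theta$. The coefficients of the quadratic form \eqref{exactloss} in $(c,t)$ tend to those of $\Phi_\theta$, which is uniformly positive definite on the compact set $\Theta$. The coefficients of $f(0)-t(0)=-s\sum_ic_iL_i(0)$ tend to $0$. This gives (a). For (b), take $f=\prod_i(1-\lambda/\lambda_i)$. Its squared norm is $s^2\int(f/\varpi)^2d\mu$, and the integral tends to $1$. For (c), the $\ell$ rows of the data are independent, and each has the law of
\[
\Big(\Big(\sum_ig_iL_j(\lambda_i)\Big)_{j\le k},\ \ t\mapsto\sum_ig_i\theta_it(\lambda_i)+Z(t)\Big).
\]
The covariance of this centered Gaussian vector tends to the nonsingular covariance of \eqref{limitdata}, which implies convergence in total variation.

\emph{Step 4: conclusion.} Run the solver on the system \eqref{hidden}. Take $n'$ so large that the distance in Lemma~\ref{lem:hide}(2) is at most $\delta$ and $\Prob(\vartheta^2>\delta)\le\delta$. Let $(c,t)$ represent $\hat f$, and put $\hat\theta=c/t(a)$, or $\hat\theta=0$ if $t(a)=0$.

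Suppose that the solver attains the constant $Q_0$ in the norm under consideration, and that $\vartheta^2\le\delta$. Then (a), (b) and Lemma~\ref{lem:hide}(3) give $\Phi_\theta(c,t)\le(1+\delta)^3Q_0^2$, and (a) gives $t(0)\ge1-\delta(1+\delta)^{3/2}Q_0$. If $\delta$ is small enough in terms of $Q_0$ and $Q$, then \eqref{implication} applies and $\|\hat\theta-\theta\|\le R$.

The data in (c) determine $Y$ on $\Pi_m$. By Lemma~\ref{lem:hide}(1), $\hat\theta$ is thus a fixed function of these data, of the seed and of the $W_i$. We replace the $W_i$ by independent Wishart matrices, and then the data by \eqref{limitdata}. This changes probabilities by at most $2\delta$, and turns $\hat\theta$ into an estimator of the kind considered in Step 2. Hence, for some $\theta\in\Theta$, the solver attains $Q_0$ with probability at most $P+4\delta$. This probability is an average over $U$, so the same bound holds for some fixed $U$.

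Letting $\delta\to0$ proves the two inequalities with any $Q_0<Q$ on the left. Finally, apply this with $(Q,Q')$ in place of $(Q_0,Q)$ and let $Q'$ decrease to $Q$. The right-hand sides are right-continuous in $Q$, and the theorem follows.
\end{proof}

By \eqref{sgmres}, for $\ell>k$ and $\dim\K_{k+1}=k+1$, the right-hand side of \eqref{lowerR} is exactly the probability that $k$ steps of GMRES with a Gaussian sketch attain the constant $Q/(1-h)$. For fixed $Q$ and $d=o(\sqrt\kappa)$ we have $h\to0$. In this sense symmetry, adaptivity and the additional products bring no worst-case gain in the residual norm.

\subsection{The optimal quasi-optimality constant}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $k\ge1$, $d\ge0$, $\kappa>1$ and $\ell\ge2k+8$, with $\Gamma$ as in \eqref{Gamma},
\[
c\,(1+\Gamma)\le1+Q_*\le C\,(1+\Gamma).
\]
Moreover, $Q_*/\Gamma\to1$ along every sequence of such parameters for which $k\to\infty$ and $\Gamma\to\infty$.
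\end{theorem}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:upper}. For the lower bounds, fix $c_0\in(0,1)$ and assume $\Gamma\ge\max(6,1/c_0)$. Take $Q=c_0\Gamma\ge1$ in Theorem~\ref{thm:lower}. Then
\[
h=\frac{3c_0k}{(\ell-k)\Gamma}\le\frac3\Gamma\le\frac12,
\qquad\frac{\kappa F}{N^2}=\Gamma^2\bar F,
\qquad \bar F\sim\frac{\chi_k^2/k}{\chi^2_{\ell-k+1}/(\ell-k)} .
\]
If a solver satisfies \eqref{guarantee} with constant $Q_1$, Markov's inequality shows that on every admissible system it misses the constant $Q$ with probability at most $Q_1^2/Q^2$. Comparing with \eqref{lowerA} gives
\[
Q_*^2\ge c_0^2\,\Gamma^2\;\Prob\Big(\bar F>\frac{c_0^2}{(1-3/\Gamma)^2}\Big).
\]
The numerator of $\bar F$ is bounded away from $0$ in probability, uniformly in $k$, and its denominator has mean at most $2$. For a small absolute $c_0$ we thus have $\Prob(\bar F>4c_0^2)\ge\frac12$, and so $Q_*\ge c_0\Gamma/\sqrt2$. This proves the first claim when $\Gamma\ge\max(6,1/c_0)$. For smaller $\Gamma$ it is trivial.

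If $k\to\infty$, then $\bar F\to1$ in probability, since $\ell-k\ge k$. If also $\Gamma\to\infty$, we obtain $\liminf Q_*/\Gamma\ge c_0$ for every $c_0<1$.
\end{proof}

For example, take $\ell=10(k+d)$. Then $\Gamma^2$ is of the order of $k\kappa/((d+1)^2(k+d))$. Along a sequence of parameters, $Q_*$ therefore stays bounded if and only if
\[
\min\{\sqrt\kappa,(k\kappa)^{1/3}\}=\mathcal O(d+1).
\]
When CG itself needs at least of order $\sqrt\kappa$ steps, this delay is at most a constant multiple of $k$. When CG is much faster than its condition number bound, the delay can far exceed $k$. The hard systems have a large dimension, a very tight cluster and a very small CG error. They exclude a general guarantee, but they do not contradict the favorable experiments of \cite{TGB}.

\section{Short Recurrences and Sketching}\label{sec:short}

We now limit the number of registers. The storage of sketches remains free.

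\subsection{A lower bound on storage}

A solver must decide which long vectors to keep before its sketches have determined the polynomial that it needs. The next theorem quantifies this obstruction.

\begin{theorem}\label{thm:storage}
Let $\kappa>1$ and $\ell\ge1$ be arbitrary, and assume $(r+1)(d+2)<k$. For every sketched solver with sampling size $\ell$, $k+d$ products and $r$ registers, there is an admissible system for which $\breve x_k=x$, while $\hat x\ne x$ almost surely. In particular, \eqref{guarantee} fails for every finite $Q$.
\end{theorem}

\begin{proof}
Use \eqref{hidden} with $p=k$, $n'=\ell$, $\beta=(1,\dots,1)$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$, where $\boldsymbol\lambda=(\lambda_i)$ is uniform on $[a,1]^k$ and independent of $U$ and of the seed. Then $\breve x_k=x$.

Consider the data
\[
\mathcal D=\big(G\,[\beta,\Lambda\beta,\dots,\Lambda^{k-1}\beta],\ W_0,\dots,W_m\big).
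\]
For distinct $\lambda_i$ the Vandermonde matrix in brackets is invertible, so the first component has a density given $\boldsymbol\lambda$. Given also $G$, the $W_i$ are independent translated Wishart matrices, and they have densities on the symmetric matrices because $n'\ge\ell$. Thus $(\boldsymbol\lambda,\mathcal D)$ has a joint density, and it is independent of the seed. The conditional law of $\boldsymbol\lambda$ given $\mathcal D$ and the seed is therefore absolutely continuous.

Let $p_1,\dots,p_r$ be the principal polynomials of the registers just before the $k$-th product, or at termination if there is no such product. Let $p_0=1$. By Lemma~\ref{lem:hide}(1), these polynomials are determined by $\mathcal D$ and the seed. At most $d+1$ products remain, so
\begin{equation}\label{family}
\hat f(\lambda)=1-\lambda\sum_{i=0}^rq_i(\lambda)p_i(\lambda)\qquad\text{for some }q_0,\dots,q_r\in\Pi_{d+1}.
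\end{equation}
If $\hat x=x$, then Lemma~\ref{lem:hide}(3) shows that $\hat f(\lambda_j)=0$ for all $j$.

Fix the $p_i$, and consider the real algebraic set of all $((q_i)_i,\boldsymbol\lambda)$ for which the polynomial \eqref{family} vanishes at every $\lambda_j$. This polynomial equals $1$ at the origin, so it has finitely many roots. The projection of the set onto $(q_i)_i$ thus has finite fibers, and the set has dimension at most $(r+1)(d+2)<k$. Projections do not increase the dimension of semialgebraic sets \cite[Section 2.8]{BCR}. Hence the set of $\boldsymbol\lambda\in\R^k$ for which some polynomial \eqref{family} vanishes at every $\lambda_j$ has Lebesgue measure zero. It follows that $\Prob(\hat x=x)=0$, and Fubini's theorem provides a fixed pair $(\boldsymbol\lambda,U)$ with the same property.
\end{proof}

On these systems, RFOM and sketched GMRES with a Gaussian sketch and $\ell\ge k$ return $x$ at step $k$ almost surely. Taking $d=0$, we conclude that no sketched solver with fewer than $k/2-1$ registers can compute their $k$-th estimates on all admissible systems with $k$ products. This holds however close $\kappa$ is to $1$.

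\subsection{A matching algorithm}

Sketched methods can save storage by generating the Krylov basis twice \cite{GS}. The second pass can be shortened by combining checkpoints with a splitting of the polynomial in the manner of Paterson and Stockmeyer \cite{PS}.

\begin{proposition}\label{prop:storage}
Let $\ell\ge2k+8$. There is a sketched solver with sampling size $\ell$, $k+d$ products and $\lceil2k/(d+1)\rceil+3$ registers that satisfies \eqref{guarantee} with $Q=C(1+\Gamma)$.
\end{proposition}

\begin{proof}
Put $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. We compute the estimate of Corollary~\ref{cor:upper} for the delay $d_1$. As $2d_1+1\ge N/2$, its constant is at most $C(1+\Gamma)$.

One register holds $x_0$ and two serve as workspace. Horner's rule gives $x_0$ and $r_0$ with $d_1$ products. With $k$ further products, generate and sketch the vectors $A^jr_0$, $0\le j\le k$, keeping only the checkpoints
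\[
v_i=A^{i(d_2+1)}r_0,\qquad 0\le i<\lceil k/(d_2+1)\rceil .
\]
There are at most $\lceil2k/(d+1)\rceil$ of them. The sketches determine the coefficients of the safeguarded estimate $x_k=x_0+\sum_{j<k}c_jA^jr_0$. Setting $c_j=0$ for $j\ge k$, we have
\[
x_k=x_0+\sum_{j=0}^{d_2}A^j\Big(\sum_ic_{i(d_2+1)+j}\,v_i\Big).
\]
Horner's rule evaluates this with $d_2$ products, each inner sum being formed when it is needed. The total number of products is $d_1+k+d_2=k+d$.
\end{proof}

Theorem~\ref{thm:storage} and Proposition~\ref{prop:storage} show that, for $\ell\ge2k+8$, the storage needed for the guarantee $C(1+\Gamma)$ is of order $1+k/(d+1)$. The algorithm of Proposition~\ref{prop:storage} uses a monomial basis, and we make no claim about its stability in finite precision.

\end{document}
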